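# Efficient Online Eigenvalue Estimation from the Normalizing Constants of Oja's Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oja's iteration for online principal component analysis (PCA) divides its iterate by a normalizing constant at each step and then discards that constant. We show that the average logarithm of these constants, divided by the stepsize, estimates the top eigenvalue as accurately as an oracle who knows the top eigenvector. The estimator takes one pass and $\mathcal O(d)$ memory. It requires eight moments and no independence among coordinates. For a fixed relative eigengap and under a mild nondegeneracy condition, it is efficient once the sample size is much larger than $\operatorname{tr}(\Sigma^2)/\lambda_1^2$ times a logarithm. This is optimal up to the logarithm, and it covers models in which every estimator of the eigenvector is asymptotically orthogonal to the truth. We also obtain confidence intervals, an extension to several eigenvalues, and the exact critical stepsize for Gaussian data.

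**Keywords:** Principal component analysis, Stochastic approximation, Eigenvalue estimation, Lyapunov exponent, High-dimensional data, Asymptotic efficiency.

## 1 Introduction

PCA reports a direction and the variance along it. Let $X\in\mathbb R^d$ have mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ and top unit eigenvector $u^*$. Let $X^{(1)},\dots,X^{(N)}$ be independent copies of $X$. An oracle who knew $u^*$ would estimate $\lambda_1$ by
$$\lambda^\circ=\frac1N\sum_{n=1}^N (u^{*\top}X^{(n)})^2, \tag{1.1}$$
with error of order $\lambda_1/\sqrt N$ in every dimension.

The classical estimator is the top eigenvalue of the sample covariance $\widehat\Sigma$. For Gaussian data,
$$\lambda_{\max}(\widehat\Sigma)\ \ge\ \frac{u^{*\top}\widehat\Sigma^2u^*}{u^{*\top}\widehat\Sigma u^*}=\lambda^\circ+\frac1N\sum_{k\ge2}\lambda_k\xi_k^2, \tag{1.2}$$
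where the $\xi_k$ are independent standard normals. It therefore loses the oracle rate once $\operatorname{tr}\Sigma\gg\lambda_1\sqrt N$.

The online method of Oja (1982) is
$$u^{(n)}=\frac{u^{(n-1)}+\beta X^{(n)}X^{(n)\top}u^{(n-1)}}{\rho_n},\qquad \rho_n=\big\|u^{(n-1)}+\beta X^{(n)}X^{(n)\top}u^{(n-1)}\big\|. \tag{1.3}$$
Li, Wang, Liu and Zhang (2018) studied it for subgaussian data, a constant stepsize and a random start. Under suitable scaling conditions, they bounded the squared angle between $u^{(N)}$ and $\pm u^*$ by a multiple of
$$\frac{\lambda_1}{\lambda_1-\lambda_2}\sum_{k\ge2}\frac{\lambda_k}{\lambda_1-\lambda_k}\cdot\frac{\log N}{N}, \tag{1.4}$$
which is nearly minimax. Even a minimax direction gives a biased eigenvalue, however, because $\lambda_1-u^\top\Sigma u\ge(\lambda_1-\lambda_2)\sin^2\angle(u,u^*)$ for every unit vector $u$. Rayleigh quotients thus meet the same $\sqrt N$ barrier as (1.2).

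This paper asks about the other output of (1.3): *what can be learned from the discarded numbers $\rho_n$?* We show that, after a burn-in of $n_0$ steps,
$$\widehat\lambda=\frac1{\beta(N-n_0)}\sum_{n=n_0+1}^N\log\rho_n \tag{1.5}$$
agrees with the oracle (1.1) to first order, far beyond that barrier.

To see why, write $u=u^{(n-1)}$ and $X=X^{(n)}$. Then $(\rho_n^2-1)/(2\beta)=(u^\top X)^2(1+\beta\|X\|^2/2)$, an expression that appears in the increment analysis of Li et al. (2018, Lemma 3). The first factor underestimates $\lambda_1$, and the second inflates it. The two effects cancel because the product of the $\rho_n$ is the length of the unnormalized iterate. The $u^*$-coordinate of that iterate, divided by $(1+\beta\lambda_1)^n$, is a martingale. So the angle between $u^{(n)}$ and $u^*$ need not be small. It only needs to be nearly constant in time.

### 1.1 Related Literature

The theory of Oja's iteration has concentrated on the eigenvector. Rates appear in Jain et al. (2016), Li et al. (2018), Liang (2021), Kumar and Sarkar (2024) and Gu et al. (2026). Distributional results appear in Lunde et al. (2021) and Xu and Li (2026). Wang and Lu (2016) and Dey (2026) describe the limiting overlap and its critical stepsize in the spiked model. Online eigenvalue estimators, such as that of De Sa et al. (2015), use Rayleigh quotients. Offline bias corrections are discussed in §2.3.

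Summing logarithms of normalizers is the standard way to compute Lyapunov exponents (Benettin et al., 1980). Products of normalizers are also used to correct bias in stochastic matrix iterations in physics (Hetherington, 1984). The contribution here is the statistical theory of this device in high-dimensional PCA. We borrow the matrix-product view of (1.3) from Jain et al. (2016), and our second-moment recursions are close to those of Kumar and Sarkar (2024). Products of distinct samples also underlie the unbiased spectral moment estimators of Kong and Valiant (2017).

### 1.2 Our Contributions

- We bound $\widehat\lambda-\lambda^\circ$ in finite samples (Theorem 1), and deduce efficiency and one-pass confidence intervals (Theorem 2). To our knowledge, no earlier estimator, online or offline, was shown to be efficient throughout this range for general dependent coordinates.
- For Gaussian data with a fixed relative gap and an otherwise arbitrary spectrum, we find the critical stepsize and the limiting variance below it (Theorem 3).
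- We show that the block iteration estimates several leading eigenvalues, and hence their gaps, with oracle accuracy (Theorem 4).

**Organization.** §2 states the results, §3 proves them, and §4 concludes. Auxiliary proofs are in the appendices.

**Notations.** Let $g_k=\lambda_1-\lambda_k$ and $g=g_2$. Let $Y_1,\dots,Y_d$ be the coordinates of $X$ in an ordered eigenbasis of $\Sigma$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\operatorname{sd}$ for standard deviation, and $\preceq$ for the semidefinite order.

## 2 Main Results

**Algorithm 1** (Online eigenvalue estimation)

1. Draw $u^{(0)}$ uniformly from the unit sphere, independently of the data.
2. For $n=1,\dots,N$, apply (1.3). If $n>n_0$, add $\log\rho_n$ to a running sum.
3. Return (1.5).

### 2.1 Distributional Assumptions

**Assumption 1** (Eight moments). $\|v^\top X\|_8\le K\|v^\top X\|_2$ for all $v\in\mathbb R^d$.

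**Assumption 2** (Eigengap). $g>0$.

**Assumption 3** (Nondegeneracy). For some $\nu\ge1$,
$$1+\beta\sum_{k\ge2}\frac{\lambda_1\lambda_k}{g_k}\le\nu\Big(1+\beta\sum_{k\ge2}\frac{\mathbb E[Y_1^2Y_k^2]}{g_k}\Big).$$

The subgaussian assumption of Li et al. implies Assumption 1 with $K=\sqrt8$. Assumption 3 holds in each of the following cases.

(i) It holds for *every* distribution, with $\nu=2$, if $\beta\sum_{k\ge2}\lambda_1\lambda_k/g_k\le1$.

(ii) It holds for every $\beta$ if $\mathbb E[Y_1^2Y_k^2]\ge\lambda_1\lambda_k/\nu$ for all $k\ge2$. Gaussian data have $\nu=1$. More generally, if $\mathbb P(Y_1^2\le c\lambda_1)\le1/(4K^4)$, then Cauchy–Schwarz gives $\mathbb E[Y_1^2Y_k^2]\ge c\lambda_1\lambda_k/2$. So a bounded density for the single variable $Y_1/\sqrt{\lambda_1}$ suffices.

The admissible stepsizes are governed by
$$R_0=\frac12\sum_{k\ge2}\frac{\lambda_k^2}{g_k},\qquad R=\int_0^\infty\varphi(t)\,dt,\qquad \varphi(t)=\sup_{v^\top\Sigma v=1}\mathbb E\big[Z_t\,(v^\top X)^2\big],$$
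where $Z_t=\sum_{k\ge2}\lambda_ke^{-2g_kt}Y_k^2$. Cauchy–Schwarz gives $\varphi(t)\le K^4\,\mathbb EZ_t$. Taking $v$ along the eigenvectors gives $(\mathbb EZ_t)^2\le\mathbb EZ_t^2\le\varphi(t)\,\mathbb EZ_t$. Hence
$$R_0\le R\le K^4R_0. \tag{2.1}$$
For Gaussian data, Wick's formula gives $R=R_0+\lambda_2^2/g$.

### 2.2 Finite-Sample Analysis and Limit Theorems

**Theorem 1** (Finite-sample comparison with the oracle). Let Assumptions 1–3 hold and let $\eta,\delta\in(0,1)$. There are $c,C>0$, depending only on $K,\nu,\eta,\delta$, with the following property. If
$$\beta R\le1-\eta,\qquad \beta\lambda_1\sqrt N\le c,\qquad \frac{C\log(dN)}{\beta g}\le n_0\le\frac N2,$$
then, with probability at least $1-\delta$,
$$|\widehat\lambda-\lambda^\circ|\le\frac{C\lambda_1}{\sqrt N}\Big(\sqrt{\beta R}+\beta\lambda_1\sqrt N+\sqrt{n_0/N}\Big). \tag{2.2}$$

In asymptotic statements, $N\to\infty$ and everything except $K$ and $\nu$ may depend on $N$. We use the tuning conditions
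$$\beta\lambda_1\sqrt N\to0,\qquad \frac{n_0}N\to0,\qquad \frac{n_0\beta g}{\log(dN)}\to\infty. \tag{2.3}$$

**Theorem 2** (Main result: efficiency and inference). Let Assumptions 1–3 and (2.3) hold, and let $\beta R_0\to0$.

(a) We have $\widehat\lambda-\lambda^\circ=o_P(\lambda_1/\sqrt N)$.

(b) Suppose also that $\varsigma=\operatorname{sd}(Y_1^2)$ satisfies $\liminf\varsigma/\lambda_1>0$. Then $\sqrt N(\widehat\lambda-\lambda_1)/\varsigma\Rightarrow\mathcal N(0,1)$.

(c) In the setting of (b), fix $J\ge2$ and split $(n_0,N]$ into $J$ consecutive blocks of equal length, up to rounding. Let $s^2$ be the sample variance of the $J$ block averages of $\beta^{-1}\log\rho_n$. Then $\sqrt J(\widehat\lambda-\lambda_1)/s$ converges in law to Student's $t_{J-1}$.

**Remarks.**

(i) A valid tuning exists whenever
$$\frac{R_0\log(dN)}{gN}\to0\qquad\text{and}\qquad\frac{\lambda_1\log(dN)}{g\sqrt N}\to0. \tag{2.4}$$
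Take $\beta=L\log(dN)/(gN)$ and $n_0=\lceil N/\sqrt L\rceil$, with $L\to\infty$ slowly.

(ii) Suppose that $d$ is at most polynomial in $N$ and the second condition in (2.4) holds. If the eigenvector bound (1.4) tends to zero, however slowly, then the first condition and Assumption 3 both hold for this tuning.

(iii) If $g\asymp\lambda_1$, then (2.4) holds as soon as $\operatorname{tr}(\Sigma^2)/\lambda_1^2=o(N/\log(dN))$ and $\log d=o(\sqrt N)$. The effective rank $\operatorname{tr}\Sigma/\lambda_1$ may be much larger than $N$.

The next result shows that the constant $1$ in the condition $\beta R<1$ is sharp.

**Theorem 3** (Critical stepsize). Let $X$ be Gaussian with $\liminf g/\lambda_1>0$. Assume (2.3) and $\beta R_0\to h_*\in[0,\infty)$.

(a) If $h_*<1$, then $\displaystyle\frac{\sqrt N(\widehat\lambda-\lambda_1)}{\lambda_1}\Rightarrow\mathcal N\Big(0,\frac{2-h_*}{1-h_*}\Big)$.

(b) If $h_*>1$, then $\widehat\lambda\ge\lambda_1+(h_*-1)g-o_P(\lambda_1)$.

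In the spiked model, $h_*=1$ is the stepsize at which the limiting overlap in Dey (2026) vanishes. The eigenvalue estimate keeps its $\sqrt N$ rate at every subcritical stepsize.

To estimate $\ell<d$ eigenvalues, start from a uniformly random orthonormal frame $U^{(0)}\in\mathbb R^{d\times\ell}$. Compute the QR factorizations $(I+\beta X^{(n)}X^{(n)\top})U^{(n-1)}=U^{(n)}T^{(n)}$, where $T^{(n)}$ has positive diagonal. Define $\widehat\lambda_j$ by (1.5) with $T^{(n)}_{jj}$ in place of $\rho_n$, and let $\lambda_j^\circ=N^{-1}\sum_n(Y_j^{(n)})^2$.

**Theorem 4** (Several eigenvalues). Let Assumption 1 hold, let $\Delta=\min_{j\le\ell}(\lambda_j-\lambda_{j+1})>0$, and put $\bar R=\lambda_1\operatorname{tr}\Sigma/\Delta$. There are $c,C>0$, depending only on $K,\ell,\delta$, with the following property. If $\beta\bar R\le c$, $\beta\lambda_1\sqrt N\le c$ and $C\log(dN)/(\beta\Delta)\le n_0\le N/2$, then, with probability at least $1-\delta$,
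$$\max_{j\le \ell}|\widehat\lambda_j-\lambda_j^\circ|\le\frac{C\lambda_1}{\sqrt N}\Big(\sqrt{\beta\bar R}+\beta\lambda_1\sqrt N+\sqrt{n_0/N}\Big).$$

**Matching the Information Lower Bounds.** For Gaussian data, $\varsigma^2/N=2\lambda_1^2/N$ is the Cramér–Rao bound even when $u^*$ is known. To assess the sample size condition, we record two standard facts, proved in Appendix B.

**Proposition 1.** Let $X\sim\mathcal N(0,\lambda_2I+g\,u^*u^{*\top})$, where $\lambda_2>0$ and $u^*$ is uniform on the sphere.

(a) Every unit-vector estimator satisfies $\mathbb E(\widehat u^\top u^*)^2\le 2gN/(\lambda_2d)+2/d$.

(b) Suppose $R_0/(gN)\to\infty$. Then every estimator of $\lambda_1$ errs by at least $g/4$ with probability at least $1/2-o(1)$, either in this model or in the one with $g$ replaced by $g/2$.

By (b), the first condition in (2.4) is necessary in the spiked model, up to its logarithm.

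For an example, take Gaussian data with $\lambda_1=1$, $\lambda_2=\dots=\lambda_d=1/N$ and $d=\lceil N^{5/2}\rceil$. The sample eigenvalue diverges, by (1.2). Every estimator of a uniformly distributed $u^*$ is asymptotically orthogonal to it, by (a). Yet Theorem 2, with $\beta=N^{-3/4}$ and $n_0=\lceil N^{4/5}\rceil$, gives $\sqrt N(\widehat\lambda-1)\Rightarrow\mathcal N(0,2)$.

### 2.3 Comparison with Existing Works

For this comparison, take $g\asymp\lambda_1$ and $d$ polynomial in $N$. Write $r_1=\operatorname{tr}\Sigma/\lambda_1$ and $r_2=\operatorname{tr}(\Sigma^2)/\lambda_1^2\le r_1$.

(a) Random matrix corrections (Paul, 2007; Bai and Ding, 2012; Wang and Fan, 2017) allow $d$ to be of order $N$ or larger. They assume that $X$ is a linear image of a vector with independent coordinates. In that model they avoid our logarithm.

(b) The cross-data-matrix method (Yata and Aoshima, 2010, 2013) allows dependent coordinates and removes the leading bias by sample splitting. Its normal limit requires a condition of the form $r_2=o(\sqrt N)$.

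(c) Higher-order bias reduction (Koltchinskii, 2021; Koltchinskii and Li, 2023) treats general smooth functionals of a covariance. It gives efficiency for $r_1\le N^\alpha$ with $\alpha<1$ fixed, and the order of the correction grows as $\alpha\to1$.

| Estimator | Data | Range of the centered $\sqrt N$ limit | Online |
|---|---|---|---|
| Sample eigenvalue | Subgaussian | $r_1=o(\sqrt N)$ | No |
| Random matrix corrections | Independent coordinates | Includes $d\asymp N$ | No |
| Cross-data-matrix | Moment conditions | $r_2=o(\sqrt N)$ | No |
| Higher-order bias reduction | Subgaussian | $r_1\le N^\alpha$, $\alpha<1$ | No |
| This work | Assumption 1 | $r_1=o(N/\log N)$ | Yes |
| This work | Assumptions 1 and 3 | $r_2=o(N/\log N)$ | Yes |

Table 1: Estimators of $\lambda_1$. By Proposition 1, consistency is impossible in general when $r_2\gg N$.

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1

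We work in a setting that also covers Theorem 4. Let $A,A_1,A_2,\dots$ be i.i.d. symmetric positive semidefinite $M\times M$ matrices with
$$\mathbb EA=\operatorname{diag}(1,1-g_2,\dots,1-g_M),\qquad 0<g\le g_k\le1.$$
Put $\Xi=A-\mathbb EA$, $\Xi_n=A_n-\mathbb EA$, $\gamma=\beta/(1+\beta)$ and $D=\operatorname{diag}(1,1-\gamma g_2,\dots,1-\gamma g_M)$. The *rescaled iterates* are
$$z_n=\frac{(I+\beta A_n)z_{n-1}}{1+\beta}=Dz_{n-1}+\gamma\,\Xi_nz_{n-1}. \tag{3.1}$$
Write $z_n=a_ne_1+w_n$, where $w_n=Pz_n$ and $P=I-e_1e_1^\top$. Let $\mathcal F_n=\sigma(z_0,A_1,\dots,A_n)$.

Fix a diagonal matrix $\Gamma$ with $0\preceq\Gamma\preceq I$ and $\Gamma_{11}=1$. Set
$$q(z)=z^\top\Gamma z,\qquad p_n=q(w_n),\qquad q_n=q(z_n)=a_n^2+p_n.$$
For $F\succeq0$ and $i=1,2$, let $s_i(F)$ be the least constant such that
$$\|(\Xi z)^\top F\,\Xi z\|_i\le s_i(F)\,q(z)\quad\text{for all }z.$$
Each $s_i$ is monotone, subadditive and homogeneous, and $s_1\le s_2$. Define
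$$\kappa_j=\gamma^2s_1(P\Gamma D^{2j}),\qquad \tau_j=\gamma^2s_2(PD^{2j}),\qquad h=\sum_{j\ge0}\kappa_j,\qquad\omega=1+\sum_{j\ge0}\tau_j .$$
We assume the following for some $B\ge2$.

- **(C1)** $s_2(yy^\top)\le Bq(y)$ for all $y$, and $\gamma s_2(\Gamma)\le B$.
- **(C2)** $h\le1-1/B$.
- **(C3)** $\omega\le B\big(1+\gamma\sum_{k\ge2}\mathbb E[A_{k1}^2]/g_k\big)$.
- **(C4)** The start $z_0$ is independent of the $A_n$, and $\mathbb Ez_0z_0^\top=I$. Also, $\mathbb P(|y^\top z_0|\le t)\le Bt^{1/B}$ for all unit $y$ and $t>0$.

Below, $C$ depends only on $B$, and $\gamma^2N$ is smaller than a constant depending on $B$. Fix an integer $m$ with $4B\log(MN)/(\gamma g)\le m\le N/2$, and put $\theta=1-\gamma g/(2B)$. Then
$$\gamma/g\le\gamma^2m,\qquad M\theta^m\le N^{-2}\le\gamma^2. \tag{3.2}$$
We use $\mathcal O_P$ in a finite-sample sense: $\xi=\mathcal O_P(t)$ means that $\mathbb P(|\xi|>C_\delta t)\le\delta$ whenever $\gamma^2N\le c_\delta$, where $C_\delta,c_\delta$ depend only on $\delta$ and $B$.

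Define symmetric matrices $F_n$ by $z^\top F_nz=\mathbb E[\|z_n\|^2\mid z_0=z]$, and let $c_*=(F_m)_{11}$. The next three lemmas are proved in Appendix A.

**Lemma 1** (Increments). Assume only (C1). For deterministic $z$ and $F\succeq0$, the vector $z'=Dz+\gamma\Xi z$ satisfies
$$\mathbb E\,z'^\top Fz'\le z^\top DFDz+\gamma^2s_1(F)q(z).$$
If $F\preceq t\Gamma$, then $\operatorname{sd}(z'^\top Fz')\le C\gamma t\,q(z)$. Also, $\operatorname{sd}(z'^\top D^{2j}z')\le C\gamma\omega\,q(z)$ for all $j\ge0$.

**Lemma 2** (Concentration of the length). For a deterministic start $z_0=z$ and $n\le N$,
$$\|q_n\|_2\le Cq(z),\qquad 0\preceq F_n-D^{2n}\preceq C\omega\Gamma,\qquad \operatorname{sd}(\|z_n\|^2)\le C\omega\gamma\sqrt n\,q(z).$$
Moreover, $\omega/C\le c_*\le C\omega$.

**Lemma 3** (Forgetting).

(a) For $w\perp e_1$, we have $w^\top F_mw\le C\gamma^2\big(m\omega\,q(w)+\|w\|^2\big)$.

(b) For the start in (C4) and $m\le n\le N$,
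$$\mathbb Eq_n\le C\omega,\qquad\mathbb Ep_n\le C(h+\gamma^2)\omega,\qquad\mathbb E\|w_n\|^2\le C\omega^2 .$$

The lemmas give the following expansion. The unknown constant $c_*$ does not depend on $n$, so it will cancel.

**Proposition 2.** Under (C1)–(C4), for each $n\in[2m,N]$,
$$\log\|z_n\|=\tfrac12\log(c_*a_m^2)+\frac{a_n-a_m}{a_m}+\mathcal O_P(\gamma\sqrt m+\gamma^2N), \tag{3.3}$$
$$\frac{a_n-a_m}{a_m}=\gamma\sum_{i=m+1}^n(\Xi_i)_{11}+\mathcal O_P(\gamma\sqrt{hN}+\gamma^2N). \tag{3.4}$$

*Proof.* (i) *The coordinate $a_m$ is not small.* We have $a_m=y^\top z_0$, where $y=(D+\gamma\Xi_1)\cdots(D+\gamma\Xi_m)e_1$, because the factors are symmetric. They are also i.i.d., so $y$ has the law of the $m$-th iterate started from $e_1$. Lemma 2 and Chebyshev's inequality give $\mathbb P(\|y\|^2\le c_*/2)\le C\gamma^2m$. By (C4),
$$\mathbb P(a_m^2\le t\omega)\le Ct^{1/(2B)}+C\gamma^2m,\qquad\text{so}\qquad \omega/a_m^2=\mathcal O_P(1). \tag{3.5}$$
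The process $a_n$ is a martingale with increments $\gamma e_1^\top\Xi_nz_{n-1}$. By (C1) and Lemma 3(b),
$$\mathbb E(a_j-a_i)^2\le C\gamma^2(j-i)\,\omega,\qquad m\le i\le j\le N. \tag{3.6}$$

(ii) *The length is nearly a fixed multiple of the first coordinate.* Write $z=z_{n-m}=ae_1+w$. Apply Lemma 2 conditionally on $\mathcal F_{n-m}$, and then Lemma 3(b). This gives
$$\mathbb E\big|\|z_n\|^2-z^\top F_mz\big|\le C\omega^2\gamma\sqrt m.$$
Lemma 3 also gives $\mathbb E\,w^\top F_mw\le C\omega^2\gamma^2m$. Since $F_m\succeq0$,
$$|z^\top F_mz-c_*a^2|\le2|a|\,(c_*\,w^\top F_mw)^{1/2}+w^\top F_mw .$$
By Cauchy–Schwarz, the right side has expectation at most $C\omega^2\gamma\sqrt m$. Dividing by $c_*a_m^2$ and using (3.5), we obtain
$$\frac{\|z_n\|^2}{c_*a_m^2}=(1+x)^2+\mathcal O_P(\gamma\sqrt m),\qquad x=\frac{a_{n-m}-a_m}{a_m}.$$
By (3.5) and (3.6), $x=\mathcal O_P(\gamma\sqrt N)$, and replacing $a_{n-m}$ by $a_n$ changes $x$ by $\mathcal O_P(\gamma\sqrt m)$. Taking logarithms proves (3.3).

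(iii) *Linearization.* We have
$$a_n-a_m-\gamma a_m\sum_{i=m+1}^n(\Xi_i)_{11}=\gamma\sum_{i=m+1}^ne_1^\top\Xi_i(z_{i-1}-a_me_1).$$
The summands on the right are martingale differences. By (C1), (3.6) and Lemma 3(b), the second moment is at most
$$B\gamma^2\sum_{i=m+1}^n\mathbb E\big[(a_{i-1}-a_m)^2+p_{i-1}\big]\le C\gamma^2N(\gamma^2N+h)\,\omega.$$
Together with (3.5), this proves (3.4). ∎

*Proof of Theorem 1.* Replace $(X,\beta)$ by $(X/\sqrt{\lambda_1},\beta\lambda_1)$, so that $\lambda_1=1$, and work in the eigenbasis. Take $A=XX^\top$, $\Gamma=\Sigma$ and $z_0\sim\mathcal N(0,I)$. Then (C4) holds, $u^{(n)}=z_n/\|z_n\|$, and $\rho_n=(1+\beta)\|z_n\|/\|z_{n-1}\|$.

Minkowski's inequality and Assumption 1 give $\|X^\top FX\|_4\le K^2\operatorname{tr}(F\Sigma)$ for $F\succeq0$. Hölder's inequality and centering then give
$$s_2(F)\le4K^4\operatorname{tr}(F\Sigma). \tag{3.7}$$
Since $\gamma\operatorname{tr}\Sigma^2\le\gamma(1+2R_0)\le3$, condition (C1) follows. By (3.7), we also have $\omega\le1+4K^4\gamma\sum_{k\ge2}\lambda_k/g_k$. Since $\beta/2\le\gamma\le\beta$, Assumption 3 implies (C3).

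For (C2), bounding a variance by a second moment gives $\kappa_j\le\gamma^2\varphi(\gamma j)$. Since $g_k\le1$, we have $\varphi(t+u)\ge e^{-2u}\varphi(t)$ for $u\ge0$. Hence $\int_{\gamma j}^{\gamma(j+1)}\varphi\ge\gamma e^{-\gamma}\varphi(\gamma j)$, and
$$h\le\gamma e^\gamma R\le\beta R\le1-\eta .$$

Thus (C1)–(C4) hold with $B$ depending only on $K,\nu,\eta$. Take $m=\lfloor n_0/2\rfloor$. Apply Proposition 2 at two times $n_0\le n_1<n_2\le N$ and subtract. Both $\gamma$ and $\log(1+\beta)$ equal $\beta+\mathcal O(\beta^2)$, so
$$\frac1\beta\sum_{n=n_1+1}^{n_2}\log\rho_n=\sum_{n=n_1+1}^{n_2}(Y_1^{(n)})^2+\mathcal O_P\big(\sqrt{n_0}+\sqrt{\beta RN}+\beta N\big). \tag{3.8}$$
Choose $n_1=n_0$ and $n_2=N$, and divide by $N-n_0$. By Chebyshev's inequality, the average of $(Y_1^{(n)})^2$ over $(n_0,N]$ differs from $\lambda^\circ$ by $\mathcal O_P(\sqrt{n_0}/N)$. This proves (2.2). ∎

### 3.2 Proofs of Theorems 2 and 3

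We keep the normalization and the choices made in the proof of Theorem 1.

*Proof of Theorem 2.* Part (a) follows from (2.1) and (2.2). Since $\mathbb EY_1^8\le K^8$, Lyapunov's central limit theorem applies to $\lambda^\circ$, which gives (b).

By (3.8), each block average of $\beta^{-1}\log\rho_n$ is within $o_P(N^{-1/2})$ of the corresponding block average of $(Y_1^{(n)})^2$. The latter averages are independent and asymptotically normal, with a common mean and asymptotic variance. This gives (c). ∎

*Proof of Theorem 3.* Constants may now depend on $h_*$ and on the lower bound for $g$. For Gaussian data,
$$\mathbb E(\Xi z)^\top F\,\Xi z=\operatorname{tr}(F\Sigma)\,q(z)+z^\top\Sigma F\Sigma z. \tag{3.9}$$

(a) Here $\beta R\to h_*<1$, so Proposition 2 applies. By (3.3), (3.5) and (3.6),
$$\sqrt N(\widehat\lambda-1)=\frac1{\sqrt N}\sum_{i=m}^{N-1}\frac{e_1^\top\Xi_{i+1}z_i}{a_m}+o_P(1).$$
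All sums in the rest of part (a) run over $m\le i<N$. The summands are martingale differences, after setting them to zero on the event $\{a_m^2<\omega/N\}$, whose probability tends to zero. Their conditional variances are $(2a_i^2+p_i)/a_m^2$, by (3.9). Their conditional fourth moments are at most $Cq_i^2/a_m^4$.

Lemma 2, applied conditionally on $\mathcal F_m$, and Lemma 3(b) give $\sum q_i^2=\mathcal O_P(N\omega^2)$. So the conditional Lyapunov condition holds. Also, (3.6) gives $\sum a_i^2=Na_m^2+o_P(N\omega)$.

It remains to find the average of the $p_i$. Let $H=\sum_{j\ge0}P\Sigma D^{2j}$ and $V_i=z_i^\top Hz_i$. Then
$$H-DHD=P\Sigma,\qquad H\preceq\frac{\Sigma}{\gamma g},\qquad\gamma^2\operatorname{tr}(H\Sigma)=\sum_{k\ge2}\frac{\gamma\lambda_k^2}{g_k(2-\gamma g_k)}\to h_*.$$
By (3.9), $\mathbb E[V_{i+1}\mid\mathcal F_i]-V_i=-p_i+(h_*+o(1))q_i$, with a uniform $o(1)$. By Lemma 1, the conditional standard deviation of $V_{i+1}$ is at most $Cq_i$. So the martingale part of $V_N-V_m$ is $\mathcal O_P(\sqrt N\omega)$. Also, $V_m$ and $V_N$ are $\mathcal O_P(\omega/\gamma)=o_P(N\omega)$. Summing over $i$ gives
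$$(1-h_*)\sum p_i=h_*\sum a_i^2+o_P(N\omega).$$
The average conditional variance therefore tends in probability to $2+h_*/(1-h_*)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives (a).

(b) Condition (C1) still holds, because $\gamma\operatorname{tr}\Sigma^2=\mathcal O(1)$. Choose $\vartheta=1+2\gamma x>1$ so that
$$F=\Sigma(\vartheta I-D^2)^{-1}\quad\text{satisfies}\quad\gamma^2\operatorname{tr}(F\Sigma)=1.$$
This is possible because the trace decreases from $\infty$ to $0$ as $\vartheta$ runs over $(1,\infty)$. The inequalities $2\gamma x\le\vartheta-D_{kk}^2\le2\gamma(x+g_k)$ give
$$(\gamma R_0-1)\,g\le x\le\tfrac12\gamma\operatorname{tr}\Sigma^2.$$
Hence $\Sigma/(C\gamma)\preceq F\preceq C\Sigma/\gamma$.

Let $W_n=z_n^\top Fz_n$. By (3.9), the conditional mean of $W_n/W_{n-1}$ lies in $[\vartheta,\vartheta+\gamma^2]$. By Lemma 1, its conditional standard deviation is at most $C\gamma$. Dividing $W_n/W_0$ by the product of these conditional means gives a mean-one martingale, with variance at most $(1+C\gamma^2)^N-1\to0$. Thus $W_N=(1+o_P(1))\vartheta^NW_0$. With probability tending to one,
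$$\|z_N\|^2\ge q_N\ge\vartheta^Na_0^2/C.$$

The same bounds give $\mathbb Eq_n\le Cd\,\vartheta^n$. By (3.9),
$$\mathbb E\|z_n\|^2\le\mathbb E\|z_{n-1}\|^2+\gamma^2(d+1)\,\mathbb Eq_{n-1},$$
so $\mathbb E\|z_{n_0}\|^2\le Cd^2\vartheta^{n_0}$. Therefore
$$\log\frac{\|z_N\|}{\|z_{n_0}\|}\ge\frac{N-n_0}2\log\vartheta-\log d-\mathcal O_P(1).$$
By (2.3), it follows that $\widehat\lambda\ge1+x-o_P(1)$, which proves (b). ∎

### 3.3 Proof of Theorem 4

Fix $j\le\ell$ and let $\mu=\lambda_1+\dots+\lambda_j$. Work on the exterior power $\bigwedge^j\mathbb R^d$, whose dimension is $M\le d^\ell$. Let $\iota_X$ denote contraction with $X$, the adjoint of $X\wedge\cdot$. Because $XX^\top$ has rank one,
$$\textstyle\bigwedge^j(I+\beta XX^\top)=I+\beta\mu A,\qquad Az=\mu^{-1}X\wedge\iota_Xz .$$
In the basis of wedges of eigenvectors, $\mathbb EA$ is diagonal, with top eigenvalue $1$ and gap $(\lambda_j-\lambda_{j+1})/\mu$. Moreover, $\mu A_{11}=Y_1^2+\dots+Y_j^2$.

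Apply §3.1 with stepsize $\beta\mu$, $\Gamma=I$ and $z_0=G_1\wedge\dots\wedge G_j/\sqrt{j!}$. Here the $G_i$ are independent standard Gaussian vectors whose Gram–Schmidt orthonormalization is $U^{(0)}$. Then
$$\prod_{i\le j}T_{ii}^{(n)}=(1+\beta\mu)\,\|z_n\|/\|z_{n-1}\|.$$

The vector $\iota_Xz$ is linear in $X$, and $\mathbb E\|\iota_Xz\|^2\le\mu\|z\|^2$. Also,
$$\mu|y^\top Az|\le\|\iota_Xy\|\,\|\iota_Xz\|,\qquad\mu\|Az\|\le\|X\|\,\|\iota_Xz\|.$$
As in (3.7), we get $s_2(yy^\top)\le4K^4\|y\|^2$ and $s_2(I)\le4K^4\operatorname{tr}\Sigma/\mu$. Hence $h$, $\omega-1$ and $\gamma s_2(I)$ are all at most $4K^4\ell\beta\bar R$. This gives (C1)–(C3).

The $j\times j$ minors of a Gaussian matrix are orthogonal and have second moment $j!$, so $\mathbb Ez_0z_0^\top=I$. A nonnegative Gaussian quadratic form $Q$ with mean one satisfies $\mathbb Ee^{-sQ}\le(1+2s)^{-1/2}$, and hence $\mathbb P(Q\le t^2)\le\sqrt e\,t$. Apply this to the $j$ successive contractions of a unit $y$. It gives
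$$\mathbb P\big(|y^\top(G_1\wedge\dots\wedge G_j)|\le t^j\big)\le\sqrt e\,jt,$$
which proves (C4).

The derivation of (3.8) now yields the stated bound for $\sum_{i\le j}(\widehat\lambda_i-\lambda_i^\circ)$. Taking differences in $j$ and a union bound completes the proof. ∎

## 4 Summary

The normalizing constants of Oja's iteration estimate the top eigenvalue with oracle accuracy, at the cost of one extra stored number. They do so in regimes where the sample eigenvalue is inconsistent and the eigenvector cannot be estimated. Two gaps remain. Our sample size condition exceeds the lower bound by a logarithm, which comes from the burn-in. Also, Theorem 4 depends on $\operatorname{tr}\Sigma$, whereas the single-eigenvalue results depend on the squared eigenvalues.

## A Proofs of Auxiliary Lemmas

### A.1 Proof of Lemma 1

Expand
$$z'^\top Fz'=z^\top DFDz+2\gamma(FDz)^\top\Xi z+\gamma^2(\Xi z)^\top F\,\Xi z .$$
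The middle term has mean zero, which gives the first claim. By (C1),
$$\operatorname{sd}(z'^\top Fz')\le2\gamma\sqrt{B\,q(FDz)\,q(z)}+\gamma^2s_2(F)\,q(z).$$
If $F\preceq t\Gamma$, then $q(FDz)\le\|F\|\,z^\top DFDz\le t^2q(z)$ and $\gamma s_2(F)\le Bt$. This gives the second claim.

If $F=D^{2j}$, then $q(FDz)\le q(z)$ and $s_2(F)\le B+s_2(P)$. Since $D\succeq(1-\gamma)I$,
$$\omega\ge\gamma^2s_2(P)\sum_{j\ge0}(1-\gamma)^{2j}\ge\gamma s_2(P)/2.$$
This gives the last claim. ∎

### A.2 Proof of Lemma 2

Let $Q=\max_{n\le N}\|q_n\|_2$, which is finite by Lemma 1 and induction. Fix $n$ and apply Lemma 1 to the successive terms $z_i^\top\Gamma D^{2(n-i)}z_i$, $0\le i\le n$. We get
$$q_n\le q_0+\sum_{j<n}(\kappa_j+B\gamma^2)\,q_{n-1-j}+\mathcal M_n,$$
where $\mathcal M_n$ is a sum of $n$ martingale differences, each with $L^2$ norm at most $C\gamma Q$. Hence
$$Q\le q_0+(h+B\gamma^2N+C\gamma\sqrt N)\,Q.$$
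By (C2) and the smallness of $\gamma^2N$, we conclude that $Q\le Cq_0$.

Next, $z_n=D^nz+\gamma\sum_{i=1}^nD^{n-i}\Xi_iz_{i-1}$ is an orthogonal decomposition in $L^2$. Therefore
$$z^\top(F_n-D^{2n})z=\gamma^2\sum_{i=1}^n\mathbb E\|D^{n-i}\Xi_iz_{i-1}\|^2\le\sum_{j<n}(\tau_j+B\gamma^2)\,Q\le C\omega\,q(z). \tag{A.1}$$

The Doob martingale of $\|z_n\|^2$ is $z_i^\top F_{n-i}z_i$. Split $F_j$ as $D^{2j}+(F_j-D^{2j})$ and apply Lemma 1 to each part. Every increment then has $L^2$ norm at most $C\gamma\omega Q$, which proves the bound on $\operatorname{sd}(\|z_n\|^2)$.

Finally, take $z=e_1$ and $n=m$ in (A.1). This gives $c_*\le C\omega$. For the lower bound, note that $z_{i-1}$ is independent of $\Xi_i$ and has mean $e_1$. Jensen's inequality and $\gamma gm\ge1$ give
$$c_*\ge1+\gamma^2\sum_{k\ge2}\mathbb E[A_{k1}^2]\,\frac{1-D_{kk}^{2m}}{1-D_{kk}^2}\ge1+\frac\gamma4\sum_{k\ge2}\frac{\mathbb E[A_{k1}^2]}{g_k}\ge\frac{\omega}{4B},$$
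where the last step is (C3). ∎

### A.3 Proof of Lemma 3

Consider any square-integrable start independent of the $A_n$. Put $x_n=\mathbb Eq_n$, $\alpha=\max_{n\le N}\mathbb Ea_n^2$ and $\varrho=1-\gamma g$. The orthogonal decomposition used in (A.1) gives
$$\mathbb Ep_n\le\varrho^n\,\mathbb Ep_0+\sum_{j<n}\kappa_jx_{n-1-j},\qquad\mathbb E\|w_n\|^2\le\varrho^n\,\mathbb E\|w_0\|^2+\sum_{j<n}\tau_jx_{n-1-j}. \tag{A.2}$$
Monotonicity of $s_1$ gives $\kappa_{j+1}\le\varrho\kappa_j$, so $\sum_{i\ge j}\kappa_i\le\varrho^jh$. Comparison with a geometric distribution yields
$$\sum_{j\ge0}\kappa_j\theta^{-j-1}\le h\,\frac{1-\varrho}{\theta-\varrho}=\frac h{1-1/(2B)}\le1-\frac1{2B}.$$
In the same way, $\sum_j\tau_j\theta^{-j-1}\le2\omega$. Since $x_n\le\alpha+\mathbb Ep_n$, induction in (A.2) gives
$$\begin{aligned}x_n&\le B\alpha+2B\theta^n\,\mathbb Ep_0,\\ \mathbb Ep_n&\le Bh\alpha+2B\theta^n\,\mathbb Ep_0,\\ \mathbb E\|w_n\|^2&\le\theta^n\,\mathbb E\|w_0\|^2+C\omega(\alpha+\theta^n\,\mathbb Ep_0).\end{aligned} \tag{A.3}$$

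(a) Let $z_0=w\perp e_1$ and $S=\sum_{n\le N}x_n$. By (C1), $\alpha\le B\gamma^2S$. Summing (A.2) gives $S\le2N\alpha+q(w)/(\gamma g)+hS$. By (C2) and the smallness of $\gamma^2N$, it follows that $\alpha\le C\gamma q(w)/g$. Since $w^\top F_mw\le\alpha+\mathbb E\|w_m\|^2$, the claim follows from (A.3) and (3.2).

(b) We have $a_n=y_n^\top z_0$, where $y_n=(D+\gamma\Xi_1)\cdots(D+\gamma\Xi_n)e_1$ has the law of the $n$-th iterate started from $e_1$. By (C4) and Lemma 2, $\mathbb Ea_n^2=(F_n)_{11}\le C\omega$. Thus $\alpha\le C\omega$. Also, $\mathbb Ep_0\le\mathbb E\|w_0\|^2\le M$. Now apply (A.3) and (3.2). ∎

## B Proof of Proposition 1

Write $X^{(n)}=\sqrt g\,y_nu^*+\sqrt{\lambda_2}\,G^{(n)}$, where $y\in\mathbb R^N$ and the $G^{(n)}\in\mathbb R^d$ are independent standard Gaussian vectors.

(a) Even when $y$ is revealed, the mutual information between $u^*$ and the data is at most $gN/(2\lambda_2)$. For a fixed unit vector $v$, the moments of $d(v^\top u^*)^2$ are bounded by those of $\chi_1^2$. Hence $\mathbb E\exp(d(v^\top u^*)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives
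$$\tfrac d4\,\mathbb E(\widehat u^\top u^*)^2\le \frac{gN}{2\lambda_2}+\log\sqrt2 .$$

(b) We use the conditioned second-moment method, as in Perry et al. (2018). Put $t=g/\lambda_2$. The hypothesis implies $t^2N/d\to0$. Condition $y$ on the event $\|y\|^2\le2N$, whose probability tends to one.

Let $(y',u')$ be an independent copy of $(y,u^*)$. The likelihood ratio of the conditioned mixture against $\mathcal N(0,\lambda_2I)^{\otimes N}$ has second moment
$$\mathbb E\exp\big(t\,(y^\top y')(u^{*\top}u')\big)\le\mathbb E\exp\Big(\frac{t^2(y^\top y')^2}{2d}\Big)\le(1+o(1))\Big(1-\frac{2t^2N}d\Big)^{-1/2}\to1 .$$
So the mixture is $o(1)$ away from this null law in total variation. The same holds with $g/2$ in place of $g$. The two mixtures are therefore asymptotically indistinguishable, while their top eigenvalues differ by $g/2$. ∎
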